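\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumitem,float}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cX}{\mathcal X}
\newcommand{\cI}{\mathcal I}
\newcommand{\cN}{\mathcal N}
\newcommand{\cU}{\mathcal U}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\MI}{\mathrm{MI}}
\newcommand{\rec}{\mathrm{rec}}
\newcommand{\spn}{\mathrm{sp}}
\newcommand{\Ber}{\mathrm{Ber}}
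\newcommand{\Reg}{\operatorname{Regret}}
\newcommand{\piref}{\pi_{\mathrm{ref}}}
\newcommand{\pir}{\pi_{\mathrm R}^*}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Understanding On-Policy Distillation without Realizability:\\
Entropy Pays for Exploration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a student cannot represent its teachers, its reverse Kullback--Leibler (KL)
divergence from them can grow linearly with the response length. We study
on-policy distillation (OPD) in this regime, with an arbitrary finite student
class $\Pi$ and with teacher log-probabilities of the sampled tokens as the only
feedback. The difficulty is governed by a student's \emph{recovery cost}
$\Delta$: the largest gap in its expected future loss between two prefixes of
equal length. We give an algorithm that matches the best student of recovery
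cost at most $\Delta$ using $e^{\Delta}\log|\Pi|$ rollouts, up to polynomial
factors. It needs no realizability, coverage, or bounded eluder dimension. With
a smaller step size, its regret is bounded independently of the number of
rounds. The factor $e^{\Delta}$ is optimal. Off-policy distillation needs
exponentially many rollouts in the horizon even when $\Delta=0$. So does
on-policy learning with $\Delta<1$ if the entropy term is removed from the
objective. The analysis extends to KL-regularized reinforcement learning with
unknown dynamics.
\end{abstract}

\section{Introduction}
A language model can be distilled from responses written by its teachers, as in
supervised fine-tuning (SFT), or from teacher scores on responses that it writes
itself. The second approach, on-policy distillation (OPD), is commonly paired
with the reverse Kullback--Leibler (KL) divergence
\citep{agarwal2024,gu2024,lu2025}. One motivation for this pairing is limited
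capacity. A small student cannot reproduce everything that a teacher does, and
reverse KL asks it to concentrate on the behavior that it can reproduce well.

Theory says little about this motivation. \citet{di2026} show that on-policy
feedback learns the reverse-KL aggregate of several teachers with logarithmic
regret. Their bounds either scale with the number of possible responses or
require a realizable function class of small eluder dimension. Guarantees in
Hellinger distance \citep{foster2024,rohatgi2025} are informative only when some
student is close to the teacher over whole responses. Yet a student that loses a
constant amount per token loses $\Theta(H)$ over $H$ tokens, and its responses
can be almost disjoint from the teacher's. Finding the best student is then an
agnostic reinforcement learning (RL) problem, and such problems can take
exponentially many episodes \citep{krishnamurthy2016,jia2023}.

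We therefore ask: \emph{When no student can match the teachers, how many
rollouts does it take to match the best student, and does it matter who
generates them?}

Our answer uses one parameter. The \emph{recovery cost} of a student is the
largest amount by which its expected future loss changes when its prefix is
replaced by another of the same length. This cost can stay bounded while the
total loss grows with $H$. Our contributions are the following.
\begin{itemize}[leftmargin=*]
\item In the on-policy protocol of \citet{di2026}, we give an algorithm with
regret
\[
O\Big((B+\Delta)H\sqrt{A\,e^{\Delta}\,T\log|\Pi|}\Big)
\]
against every student in $\Pi$ of recovery cost at most $\Delta$
(Theorem~\ref{thm:main}). Here $A$ is the vocabulary size, $T$ is the number of
rounds, and $B$ bounds the teachers' token-level log-ratios. The student's loss
enters with coefficient \textbf{one}, however large it is. A smaller step size
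gives regret \textbf{independent of $T$}, at a price exponential in $B+\Delta$.

\item We prove that $\Omega(e^{\Delta}\log|\Pi|/\Delta)$ rollouts are necessary,
so the exponent is exact (Theorem~\ref{thm:on-lower}). We also show that both
ingredients of OPD are needed. Off-policy learning requires $e^{\Omega(H)}$
rollouts even with full logits, two candidate students, and $\Delta=0$
(Theorem~\ref{thm:off-lower}). On-policy learning requires $e^{\Omega(H)}$
rollouts if the entropy term of reverse KL is dropped
(Proposition~\ref{prop:needed}).

\item We extend the result to environments with unknown stochastic dynamics,
using an algorithm whose running time is polynomial in $H$, $e^\Delta$, and
$|\Pi|$ (Theorem~\ref{thm:dynamics}). This gives an agnostic guarantee for
KL-regularized RL with no structural assumption on the dynamics.
\end{itemize}
The proof rests on a trade-off. Candidate students are hard to evaluate from
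shared rollouts when they write very different prefixes. In that case their
mixture has much higher entropy than they do, and reverse KL rewards this
entropy. We spend the reward on moving candidates onto one another's prefixes,
until one rollout is informative about all of them.

\noindent\textbf{Notation.}
Logarithms are natural, $[n]:=\{1,\ldots,n\}$, and $z_+:=\max\{z,0\}$. For a
response $y=(a_1,\ldots,a_H)$, we write $y_{\le h}$ and $y_{<h}$ for its first
$h$ and $h-1$ tokens. The prefix $u$ followed by the token $a$ is $ua$, and
$\varnothing$ is the empty prefix. The symbol $\widetilde O$ hides logarithmic
factors other than $\log|\Pi|$.

\section{Related Work}
\paragraph{Theory of on-policy distillation.}
The closest work is \citet{di2026}, from which we take the protocols, the
objective, and Assumption~\ref{ass:bound}. They prove an oracle inequality for
forward KL under misspecification. For reverse KL their function approximation
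result assumes realizability, and we supply an oracle inequality. Our bounds
depend on the recovery cost and theirs on the eluder dimension, so neither
implies the other in the realizable case. \citet{foster2024} show that behavior
cloning is minimax optimal under realizability. \citet{liu2026} study minimax
rates for reverse-KL distillation in a setting where offline data attain the
optimal rate. Benefits of interaction have been traced to noisy experts
\citep{sriraman2026}, to realizability of the expert's value function
\citep{viano2026}, and to non-realizability of its policy
\citep{spencer2021,zhang2026}.

\paragraph{Imitation learning and agnostic RL.}
DAgger \citep{ross2011} competes with the best policy in a class on the states
visited by the \emph{learner}. We compete with each policy on its \emph{own}
rollouts. The two benchmarks can differ by $\Omega(H)$ at constant recovery cost
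(Remark~\ref{rem:myopic}). Existing routes to the second benchmark include
exploratory resets with a completeness condition \citep{kakade2002} and
combinatorial restrictions on the class \citep{jia2023};
\citet{krishnamurthy2025} study the limits of such resets. For fast-mixing
policies, \citet{abbasi2013} obtain regret logarithmic in the class size from
full-information feedback. Recovery cost is a finite-horizon form of the bias
span \citep{bartlett2009}. To our knowledge, it was not known that a bound on
the comparator's span suffices for agnostic policy learning with KL
regularization. Without regularization it does not
(Proposition~\ref{prop:needed}).

\paragraph{KL-regularized RL and related techniques.}
Logarithmic regret is known under realizability and bounded eluder dimension
\citep{zhao2025}, and \citet{hong2026} add misspecification to this type of
analysis. \citet{wang2026} remove the eluder dimension for contextual bandits.
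Our outer loop is Exp4 \citep{auer2002}, with an optimistic term in the spirit
of \citet{zhang2022}. Keeping posterior weights close to a prior recalls fixed
share \citep{herbster1998}, and clipped likelihood ratios appear in
\citet{huber1965} and \citet{munos2016}. Our exchange step is a variant of
entropic optimal transport \citep{cuturi2013}, and the quantity that it controls
is the maximal leakage of \citet{issa2020}. Our fast rate follows the usual
aggregation argument of offsetting variance by curvature \citep{audibert2009}.
The lower bounds for on-policy learning adapt the hidden-path construction
standard in RL \citep{krishnamurthy2016}. What is new is the exchange step and
the observation that the entropy of the mixture pays for it.

\section{Preliminaries}
Let $\cX$ be a finite set of contexts, $\cA$ a set of $A$ tokens, and $H$ the
horizon. Each teacher $i$ in a finite set $\cI$ has a context distribution
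$\rho_i$ and an autoregressive policy $p_i$. Put
$\bar\rho:=|\cI|^{-1}\sum_i\rho_i$ and $w_i(x):=\rho_i(x)/\sum_j\rho_j(x)$. The
learner is given a class $\Pi=\{\pi_\theta:\theta\in\Theta\}$ of $N\ge2$
autoregressive policies. Our upper bounds do not depend on $|\cX|$ or $|\cI|$.

In round $t$, a hidden index $i_t$ is drawn uniformly from $\cI$, and the
learner sees $x_t\sim\rho_{i_t}$. There are two kinds of feedback.
\begin{itemize}[leftmargin=*]
\item (Off-policy) The learner sees a response drawn from
$p_{i_t}(\cdot|x_t)$, with the teacher's full next-token distribution at every
position.
\item (On-policy) The learner draws $y_t=(a_{t,1},\ldots,a_{t,H})$ from a policy
$\hat\pi_t$ chosen before the round. It sees only
$l_{t,h}=\log p_{i_t}(a_{t,h}|x_t,y_{t,<h})$ for $h\in[H]$.
\end{itemize}
These are the protocols of \citet{di2026} with one rollout per round. We keep
their boundedness condition.

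\begin{assumption}\label{ass:bound}
For some $B>0$ and a known policy $\piref$ of full support,
$|\log[p_i(a|x,u)/\piref(a|x,u)]|\le B$ holds for all $i,x,u,a$.
\end{assumption}

The objective is the average reverse KL divergence,
\[
L(\pi):=\EE_{x\sim\bar\rho}L_x(\pi),\qquad
L_x(\pi):=\sum_{i}w_i(x)\,\KL\big(\pi(\cdot|x)\,\|\,p_i(\cdot|x)\big).
\]
Let $g(a|x,u):=\prod_ip_i(a|x,u)^{w_i(x)}$. The \emph{token loss} and the
\emph{loss-to-go} of $\pi$ are
\[
d^\pi(x,u):=\sum_a\pi(a|x,u)\log\frac{\pi(a|x,u)}{g(a|x,u)},\qquad
U^\pi(x,u):=d^\pi(x,u)+\EE_{a\sim\pi(\cdot|x,u)}U^\pi(x,ua),
\]
with $U^\pi=0$ on complete responses. By the chain rule,
$L_x(\pi)=U^\pi(x,\varnothing)$.

\begin{definition}[Recovery cost]
For a function $W$ of a context and a prefix, let
\[
\spn(W):=\max_{x,\,h}\ \max_{u,u'\in\cA^h}\big[W(x,u)-W(x,u')\big].
\]
The recovery cost of a policy $\pi$ is $\rec(\pi):=\spn(U^\pi)$.
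\end{definition}

\begin{remark}
The definition compares prefixes within one context, so contexts may differ
arbitrarily in difficulty. Suppose that replacing the prefix changes the
expected token loss $j$ steps later by at most $\delta_j$. Then
$\rec(\pi)\le\sum_j\delta_j$. For instance, if $\delta_j=\kappa e^{-j/\tau}$
with $\tau\ge1$, the recovery cost is $O(\kappa\tau)$, while $L(\pi)$ can be of
order $\kappa H$.
\end{remark}

\paragraph{Regret.}
We use a benchmark that is meaningful even if no student has small recovery
cost. Call $W$ a \emph{certificate} for $\pi$ if it vanishes on complete
responses and, at every shorter prefix,
\begin{align}\label{eq:cert}
W(x,u)\ge d^\pi(x,u)+\EE_{a\sim\pi(\cdot|x,u)}W(x,ua).
\end{align}
For $\Delta\ge0$, let $L_\Delta(\pi)$ be the infimum of
$\EE_{x\sim\bar\rho}W(x,\varnothing)$ over certificates with
$\spn(W)\le\Delta$. The function $U^\pi$ is a certificate, and backward
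induction shows that it is the smallest one. Hence
\begin{align}\label{eq:equal}
L_\Delta(\pi)\ge L(\pi),\quad\text{with equality whenever }\rec(\pi)\le\Delta.
\end{align}
At the other extreme, $L_0(\pi)$ charges $\pi$ its worst token loss at each
position. We define
\[
\Reg_\Delta(T):=\sum_{t=1}^TL(\hat\pi_t)-T\min_{\pi\in\Pi}L_\Delta(\pi).
\]

\section{On-policy Distillation \& Recovery Cost}
We now construct the student and bound its regret. Fix $\Delta\ge0$, and set
\[
C:=2B+\Delta,\qquad D:=3B+\Delta,\qquad \Lambda:=\Delta+1.
\]
Note that $2D+\Delta=3C$.

\subsection{Algorithm Design}
The algorithm keeps a distribution $q$ over the candidates in $\Pi$. If the
student followed one candidate for a whole response, the prefix would soon
identify that candidate and say nothing about the others. If it drew a new
candidate at every token, it could not credit a candidate for delayed benefits.
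Our student switches when the information removed by a switch is worth more than
the recovery cost.

We first bound the candidates' log-ratios, which costs nothing.

\begin{lemma}\label{lem:clip}
For every policy $\pi$ and every $(x,u)$, there is $\lambda>0$ such that
\begin{align}\label{eq:clip}
\pi'(a|x,u):=\min\big\{\max\{\pi(a|x,u),\,\lambda\piref(a|x,u)\},\,
\lambda e^{C}\piref(a|x,u)\big\}
\end{align}
sums to one. The resulting policy satisfies $|\log(\pi'/\piref)|\le C$. Every
certificate $W$ for $\pi$ with $\spn(W)\le\Delta$ is also a certificate for
$\pi'$.
\end{lemma}
In the algorithm and its analysis, $\pi_\theta$ denotes the clipped candidate.

\paragraph{The student.}
Fix a context, which we omit from the notation, and a positive distribution $q$
on $\Theta$. We build the student $\hat\pi$ one position at a time, together
with weights $r_h(\theta,u)$ and $s_h(\theta,u)$ for $u\in\cA^h$. We write
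$\EE_q$ for the average over $\theta\sim q$, $\EE_{\hat\pi}$ for the average over
the student's prefixes, and $\av{f}:=\EE_q\EE_{\hat\pi}f$. A function $f\ge0$ on
$\Theta\times\cA^h$ is a \emph{coupling} if
\begin{align}\label{eq:coupling}
\EE_qf(\cdot,u)=1\ \text{ for every }u,\qquad
\EE_{\hat\pi}f(\theta,\cdot)=1\ \text{ for every }\theta.
\end{align}
In that case $q(\theta)\hat\pi(u)f(\theta,u)$ is a joint law of a candidate and
a prefix, and its mutual information is $\MI(f):=\av{f\log f}\ge0$.

Start from $r_0\equiv1$. For $h=1,\ldots,H$ and $u\in\cA^{h-1}$, the student
predicts with the posterior mixture and applies Bayes' rule:
\begin{align}\label{eq:bayes}
\hat\pi(a|u):=\EE_q\big[r_{h-1}(\theta,u)\,\pi_\theta(a|u)\big],\qquad
s_h(\theta,ua):=r_{h-1}(\theta,u)\,\frac{\pi_\theta(a|u)}{\hat\pi(a|u)}.
\end{align}
If $r_{h-1}$ is a positive coupling, so is $s_h$. The candidates then
\emph{exchange} prefixes:
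\begin{align}\label{eq:exchange}
r_h:=\operatorname*{arg\,min}_{r\text{ a coupling}}
\Big\{\MI(r)+\Lambda\av{(s_h-r)_+}\Big\}.
\end{align}
This step preserves the law of the prefix and the law of the candidate. It
changes only which candidate continues which prefix, and $\av{(s_h-r_h)_+}$ is
the probability mass that is reassigned. It involves no teacher, and it uses
only the first $h$ positions of $\hat\pi$.

Although \eqref{eq:exchange} penalizes an average, its solution controls all
candidates at once.

\begin{lemma}\label{lem:exchange}
The coupling $r_h$ is positive and satisfies
\[
\text{\rm(a) }\ \MI(s_h)-\MI(r_h)\ge\Lambda\av{(s_h-r_h)_+},\qquad
\text{\rm(b) }\ \EE_{\hat\pi}\max_\theta r_h\le e^{\Lambda},\qquad
\text{\rm(c) }\ r_h\le e^{2\Lambda}.
\]
\end{lemma}

\paragraph{The update.}
We score a candidate by its loss on the prefixes assigned to it, and refund
$\Delta$ for each unit of mass that it had to give up:
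\begin{align}\label{eq:score}
\ell(\theta):=\sum_{h=1}^H\EE_{\hat\pi}\big[r_{h-1}\,d^{\pi_\theta}(y_{<h})\big]
-\Delta\sum_{h=1}^H\EE_{\hat\pi}(s_h-r_h)_+.
\end{align}
Here and below, $r_h$ and $s_h$ are evaluated at $(\theta,y_{\le h})$. The
entropy gained by mixing is
\begin{align}\label{eq:gain}
\Gamma:=\sum_{h=1}^H
\big\langle r_{h-1}\,\KL\big(\pi_\theta(\cdot|y_{<h})\,\|\,
\hat\pi(\cdot|y_{<h})\big)\big\rangle\ge0.
\end{align}
The next lemma is the core of the analysis. The refund makes the score
optimistic, and the entropy gain covers the refund.

\begin{lemma}\label{lem:core}
For every context $x$ and every positive $q$, the following hold.
\begin{enumerate}[label={\rm(\alph*)},leftmargin=*]
\item If $W$ is a certificate for $\pi_\theta$ with $\spn(W)\le\Delta$, then
$\ell(\theta)\le W(x,\varnothing)$.
\item The student satisfies $L_x(\hat\pi)\le\EE_q\ell(\theta)-\Gamma/\Lambda$.
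\end{enumerate}
\end{lemma}

One rollout $y\sim\hat\pi$ with feedback $l_1,\ldots,l_H$ yields
\begin{align}\label{eq:estimate}
\hat\ell(\theta):=\sum_{h=1}^H\Big[s_h\cdot
\big(\log\pi_\theta(a_h|y_{<h})-l_h+D\big)+\Delta\min\{s_h,r_h\}\Big].
\end{align}
For every $\theta$, this is a nonnegative and unbiased estimate of
$\ell(\theta)+H(D+\Delta)$. We feed it to exponential weights.

\begin{algorithm}[H]
\caption{Distillation by Prefix Exchange}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\Pi$, $\piref$, $B$, $\Delta$, step size $\eta$, and
$T$.
\STATE Clip each candidate by \eqref{eq:clip}. Let $q_1$ be uniform on $\Theta$.
\FOR{$t=1,\ldots,T$}
\STATE Let $\hat\pi_t$ be given at each context by \eqref{eq:bayes} and
\eqref{eq:exchange} with $q=q_t$.
\STATE Receive $x_t$, draw $y_t\sim\hat\pi_t(\cdot|x_t)$, and observe
$l_{t,1},\ldots,l_{t,H}$.
\STATE Compute $\hat\ell_t$ by \eqref{eq:estimate}, and set
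$q_{t+1}(\theta)\propto q_t(\theta)\exp(-\eta\hat\ell_t(\theta))$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Guarantees}
\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass:bound} and on-policy feedback, the following hold for
every finite class $\Pi$ and every $\Delta\ge0$.
\begin{enumerate}[label={\rm(\alph*)},leftmargin=*]
\item With $\eta=(3CH)^{-1}\sqrt{2\log N/(Ae^{\Lambda}T)}$,
Algorithm~\ref{alg:main} satisfies
\[
\EE[\Reg_\Delta(T)]\le7(2B+\Delta)H\sqrt{A\,e^{\Delta}\,T\log N}.
\]
\item Let $K:=8(\Delta+1)(5C+1)^2H^2e^{4(B+\Delta)+2}$. With $\eta=1/K$,
Algorithm~\ref{alg:main} satisfies, for every $T$,
\[
\EE[\Reg_\Delta(T)]\le K\log N.
\]
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:main}. Let $\bar\pi$ be the policy that runs
$\hat\pi_t$ for a uniformly random $t\in[T]$. By convexity of $L$ and
\eqref{eq:equal}, part (a) gives
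\begin{align}\label{eq:pac}
\EE L(\bar\pi)\le\min_{\pi\in\Pi:\,\rec(\pi)\le\Delta}L(\pi)+\varepsilon
\qquad\text{once}\qquad
T\ge49\,(2B+\Delta)^2H^2A\,e^{\Delta}\,\frac{\log N}{\varepsilon^2}.
\end{align}
Only the comparator needs a small recovery cost. The other candidates are
arbitrary, and the learner has no model of any value function.

The unconstrained minimizer of $L$ is the geometric aggregate
$\pir(y|x)\propto\prod_ip_i(y|x)^{w_i(x)}$. \citet{di2026} show that its token
conditionals involve the continuation value
$V(x,u):=\sum_v\prod_ip_i(v|x,u)^{w_i(x)}$, where $v$ ranges over completions of
$u$. The same quantity bounds the cost of learning it.

\begin{corollary}\label{cor:realizable}
If $\pir\in\Pi$ and $\spn(\log V)\le\Delta$, then both bounds of
Theorem~\ref{thm:main} hold for the expectation of
$\sum_t\EE_{x\sim\bar\rho}\KL(\hat\pi_t(\cdot|x)\|\pir(\cdot|x))$.
\end{corollary}

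Some differences between prefixes are known in advance, such as whether the
response has ended. They need not count toward the recovery cost.

\begin{proposition}\label{prop:groups}
Suppose that, for each context and length, the prefixes are split into at most
$J$ known groups. Define $\spn$ by comparing only prefixes in the same group. If
the exchange is performed within groups, Theorem~\ref{thm:main}{\rm(a)} holds
with $A$ replaced by $JA$.
\end{proposition}

\subsection{Unknown Dynamics}
Step \eqref{eq:exchange} ranges over all prefixes. It can be replaced by a step
that uses only samples, and this also allows a more general environment. Suppose
that after each token the environment appends an observation, such as the output
of a tool. The observation is drawn from an unknown kernel on a finite set. The
kernel may depend on the context and the history, but not on the teacher index.
Histories take the place of prefixes in all definitions, and the recursions for
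$U^\pi$ and $W$ also average over the observation.

\begin{theorem}\label{thm:dynamics}
Suppose that Assumption~\ref{ass:bound} holds and that the learner may run
unscored rollouts from the current context. For every $\varepsilon\in(0,1)$, the
algorithm of Appendix~\ref{app:dynamics} achieves
$\EE[\Reg_\Delta(T)]\le\varepsilon T$ with
\[
T=\widetilde O\big((C+1)^3H^4A\,e^{\Delta}\varepsilon^{-3}\log N\big).
\]
Each round uses one scored rollout and
$e^{2\Delta}\,\mathrm{poly}(C+1,H,1/\varepsilon)\log N$ unscored rollouts. Each
rollout takes $\widetilde O(NHA)$ arithmetic operations and policy evaluations.
\end{theorem}

\begin{remark}
The proofs of Theorems~\ref{thm:main} and~\ref{thm:dynamics} use only that
$l_h-\log\piref(a_h|\cdot)$ is an unbiased reward signal in $[-B,B]$. They
therefore apply to KL-regularized RL with any bounded rewards. If the initial
state is treated as part of the history, unscored rollouts are ordinary
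episodes. With regularization coefficient $\beta$, one can thus match any policy
in $\Pi$ whose regularized value function has span at most $\Delta$, using
$e^{O(\Delta/\beta)}\,\mathrm{polylog}\,N$ episodes up to polynomial factors.
\end{remark}

\section{Comparison of Feedback Protocols and Objectives}\label{sec:lower}
We next show that the main features of Theorem~\ref{thm:main} are necessary. All
instances below have two tokens, uniform $\piref$, $B=\log2$, and at most two
teachers. The learner has unlimited computation and may see full logits along
its rollouts. Proofs are in Appendix~\ref{app:lower}.

\subsection{Off-policy Feedback}
\begin{theorem}\label{thm:off-lower}
For every even $H$, there is a class of two policies with the following
property. For every off-policy learner that uses at most $\frac12e^{H/64}$
rollouts, there is an instance with $\pir\in\Pi$ and $\rec(\pir)=0$ on which its
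output $\hat\pi$ satisfies
\[
\EE L(\hat\pi)-L(\pir)\ge H/128-1.
\]
\end{theorem}
On these instances, \eqref{eq:pac} gives excess loss $\varepsilon$ from
$O(H^2/\varepsilon^2)$ on-policy rollouts. The reason for the gap is that a good
student writes prefixes that no teacher is likely to write. For forward KL, in
contrast, off-policy data already give an oracle inequality \citep{di2026}.

\subsection{Costly Recovery}
\begin{theorem}\label{thm:on-lower}
Let $k\ge2$ and $S\ge1$ be integers, and let $\Delta:=k\log2+4$. There is a
class of $N=2^{kS}$ policies, with horizon $H=O(\Delta)$, that has the following
property. For every on-policy learner and every
$T\le e^{\Delta}\log N/(220\Delta)$, there are an instance and a policy
$\pi\in\Pi$ with $\rec(\pi)\le\Delta$ such that
\[
\EE\sum_{t=1}^T\big[L(\hat\pi_t)-L(\pi)\big]\ge T/2.
\]
\end{theorem}

\begin{remark}
The two bounds locate a threshold at $\Delta=\log T$. For a fixed
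$\alpha\in(0,1)$, the choice $\Delta=(1-\alpha)\log T$ gives regret of order
$T^{1-\alpha/2}$, up to factors polynomial in $H$, $A$, $B$, $\log N$, and
$\log T$. This choice needs no knowledge of any recovery cost. At
$\Delta=\log T+6$, Theorem~\ref{thm:on-lower} with $S=1$ and $T=2^{k-2}$ forces
linear regret. In this model, a large mismatch or a long horizon does not by
itself make distillation exponentially hard. The difficulty comes from prefixes
with lasting consequences. This is consistent with reports that teacher guidance
deteriorates on long student prefixes \citep{li2026}.
\end{remark}

\subsection{Entropy, One-step Recovery, and Switching}
Reverse KL is the expected negative teacher log-probability minus the student's
entropy. Let $\widetilde L(\pi):=-\EE_{x}\EE_\pi\sum_h\log g(a_h|x,y_{<h})$ be
the objective without the entropy term.

\begin{proposition}\label{prop:needed}
Let $H$ be a multiple of $11$. In each case below, there is a class of at most
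$2^H$ policies such that every on-policy learner incurs the stated expected
regret against some $\pi\in\Pi$ on some instance.
\begin{enumerate}[label={\rm(\alph*)},leftmargin=*]
\item {\rm(No entropy.)} Under $\widetilde L$, the regret is at least $T/14$ for
$T\le2^{H-2}$, although the loss-to-go of $\pi$ under $\widetilde L$ has span
below $1$.
\item {\rm(One-step recovery.)} Under $L$, the regret is at least $TH/40$ for
$T\le\frac14e^{H/88}$, although $|U^\pi(x,ua)-U^\pi(x,ua')|\le6$ for all
$x,u,a,a'$.
\item {\rm(No switching.)} If each $\hat\pi_t$ must draw one member of $\Pi$ and
follow it for the whole response, then the regret under $L$ is at least $TH/40$
for $T\le\frac14e^{H/88}$, although $\rec(\pi)=0$.
\end{enumerate}
\end{proposition}
Part (b) shows that a one-step condition of the kind used by \citet{ross2011}
cannot replace the recovery cost.

\begin{remark}\label{rem:myopic}
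OPD is often run with a token-level loss that ignores the effect of a token on
later losses \citep{lu2025}. This can cost $\Omega(H)$ even when recovery is
cheap. Let $H$ be even, and let two equally weighted teachers be uniform, except
at even positions that follow the token $1$. There they use $\Ber(1/4)$ and
$\Ber(3/4)$. The uniform policy minimizes the token loss at every prefix. With
$c:=\frac12\log\frac43$, its loss is $cH/4$, whereas
$L(\pir)=-\frac H2\log\frac{1+e^{-c}}2$. The gap is
$\frac H2\log\cosh\frac c2$, and $\rec(\pir)=c$.
\end{remark}

\section{Conclusion}
We showed that on-policy distillation can match the best student in an arbitrary
finite class, however far that student is from its teachers. The worst-case cost
is exponential in the student's recovery cost, with matching exponents, and
polynomial in the horizon. Both on-policy feedback and the entropy term are
needed for this. The results have three limitations. Recovery cost is a maximum
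over prefixes, and we have not measured it for trained models. Our student
maintains a mixture over all of $\Pi$, so the theorems concern what the feedback
makes possible and do not analyze gradient-based OPD. Finally, the polynomial
factors and the exponent in Theorem~\ref{thm:main}(b) are probably not tight.

\subsection*{AI use statement}
This paper was written by an AI model. Its proofs have not been checked by a
human referee or a proof assistant.

\appendix
\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
Fix $\theta^\circ\in\Theta$ and a certificate $W$ for the original candidate with
$\spn(W)\le\Delta$. By Lemma~\ref{lem:clip}, $W$ is also a certificate for the
clipped candidate. It suffices to bound
\[
\mathcal R:=\EE\sum_{t=1}^TL(\hat\pi_t)-T\,\EE_{x\sim\bar\rho}W(x,\varnothing),
\]
and then to optimize over $W$ and $\theta^\circ$.

\textbf{Mean of the estimate.}
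Consider one round, and condition on the past and on $x_t=x$. The rollout is
independent of the teacher index, which has law $(w_i(x))_i$. Hence
$\EE[l_h\mid y]=\log g(a_h|y_{<h})$. By \eqref{eq:bayes}, every function $f$ on
$\cA^h$ satisfies
\begin{align}\label{eq:change}
\EE_{\hat\pi}\big[s_h\,f(y_{\le h})\big]
=\EE_{\hat\pi}\Big[r_{h-1}\sum_a\pi_\theta(a|y_{<h})f(y_{<h}a)\Big].
\end{align}
Take $f=\log(\pi_\theta/g)$. Using $\min\{s,r\}=s-(s-r)_+$ and then
$\EE_{\hat\pi}s_h=1$, we obtain
\begin{align}\label{eq:unbiased}
\EE\hat\ell(\theta)=\ell(\theta)+(D+\Delta)\sum_h\EE_{\hat\pi}s_h
=\ell(\theta)+H(D+\Delta).
\end{align}
Let $\Gamma_t$ be the gain \eqref{eq:gain} at $(q_t,x_t)$. The context $x_t$ has
law $\bar\rho$ and is independent of the past. Lemma~\ref{lem:core} and
\eqref{eq:unbiased} therefore give
\begin{align}\label{eq:reduction}
\mathcal R\le\EE\sum_{t=1}^T
\Big[\EE_{q_t}\hat\ell_t-\hat\ell_t(\theta^\circ)-\frac{\Gamma_t}{\Lambda}\Big].
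\end{align}

\textbf{Part (a).}
Assumption~\ref{ass:bound} and Lemma~\ref{lem:clip} give
$|\log\pi_\theta(a_h|y_{<h})-l_h|\le C+B=D$. Thus
$0\le\hat\ell\le3C\sum_hs_h$. Since $\pi_\theta(a|u)\le1$,
Lemma~\ref{lem:exchange}(b) yields
\begin{align}\label{eq:second}
\av{s_h^2}=\EE_{u\sim\hat\pi}\sum_a
\frac{\EE_q\big[r_{h-1}(\theta,u)^2\pi_\theta(a|u)^2\big]}
{\EE_q\big[r_{h-1}(\theta,u)\pi_\theta(a|u)\big]}
\le A\,\EE_{\hat\pi}\max_\theta r_{h-1}\le Ae^{\Lambda}.
\end{align}
By the Cauchy--Schwarz inequality,
$\EE\,\EE_q\hat\ell^2\le9C^2H^2Ae^{\Lambda}$. Drop $\Gamma_t\ge0$ from
\eqref{eq:reduction} and apply Lemma~\ref{lem:ew}(a). Since
$3\sqrt{2e}\le7$,
\[
\mathcal R\le\frac{\log N}{\eta}+\frac\eta2\cdot9C^2H^2Ae^{\Lambda}T
=3CH\sqrt{2Ae^{\Lambda}T\log N}\le7CH\sqrt{Ae^{\Delta}T\log N}.
\]

\textbf{Part (b).}
We center the estimate and bound its second moment by $\Gamma$. Each conditional
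of $\hat\pi$ is a convex combination of clipped conditionals, so
$|\log(\hat\pi/\piref)|\le C$. Consequently,
\[
\zeta_h:=\log\hat\pi(a_h|y_{<h})-l_h+D\in[0,2D],\qquad
\frac{s_h}{r_{h-1}}\le e^{2C}.
\]
By Lemma~\ref{lem:exchange}(c), both $s_h$ and $r_h$ are at most
$R:=e^{2\Lambda+2C}=e^{4(B+\Delta)+2}$. The number
$\zeta:=\sum_h(\zeta_h+\Delta)\le3CH$ does not depend on $\theta$, and
\[
\hat\ell(\theta)-\zeta=\sum_h\Big[(s_h-1)\zeta_h+s_h\log\frac{s_h}{r_{h-1}}
+\Delta\big(\min\{s_h,r_h\}-1\big)\Big].
\]
For $0<z\le e^{2C}$ we have $|z\log z|\le(1+2C)|z-1|$. Indeed,
$-z\log z\le1-z$ for $z\le1$, and $z\log z\le(z-1)(1+\log z)$ for $z\ge1$. The
middle term is therefore at most $(1+2C)(|s_h-1|+|r_{h-1}-1|)$ in absolute
value. Collecting terms and using $r_0=1$ gives
\begin{align}\label{eq:centered}
|\hat\ell(\theta)-\zeta|\le(5C+1)\sum_h\big(|s_h-1|+|r_h-1|\big).
\end{align}
Taylor's theorem gives $z\log z-z+1\ge(z-1)^2/(2R)$ on $[0,R]$. Hence
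$\av{(s_h-1)^2}\le2R\,\MI(s_h)$, and likewise for $r_h$.

By \eqref{eq:chain} below, $\Gamma$ is the sum of the nonnegative terms
$\MI(s_j)-\MI(r_{j-1})$. Lemma~\ref{lem:exchange}(a) gives
$\MI(r_j)\le\MI(s_j)$. It follows that
\[
\MI(r_h)\le\MI(s_h)\le\sum_{j\le h}\big[\MI(s_j)-\MI(r_{j-1})\big]\le\Gamma.
\]
Applying Cauchy--Schwarz to the $2H$ terms of \eqref{eq:centered}, we find
\[
\EE\,\EE_q(\hat\ell-\zeta)^2\le8(5C+1)^2H^2R\,\Gamma=K\Gamma/\Lambda.
\]
Subtracting $\zeta$ changes neither the updates nor the right-hand side of
\eqref{eq:reduction}. For $\eta=1/K$ we have
$\eta(\hat\ell-\zeta)\ge-3CH/K\ge-1$. Lemma~\ref{lem:ew}(b) now gives
\[
\mathcal R\le\frac{\log N}{\eta}
+\EE\sum_t\Big[\frac{\eta K\Gamma_t}{\Lambda}-\frac{\Gamma_t}{\Lambda}\Big]
=K\log N.\qedhere
\]
\end{proof}

\section{Proof of Lemmas and Consequences of Theorem~\ref{thm:main}}
\subsection{Proof of Lemma~\ref{lem:clip}}
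\begin{proof}
Fix $(x,u)$. The total mass in \eqref{eq:clip} is continuous in $\lambda$ and
lies in $[\lambda,\lambda e^C]$. It therefore equals one for some
$\lambda\in[e^{-C},1]$. This gives $|\log(\pi'/\piref)|\le C$.

The right-hand side of \eqref{eq:cert} equals
$F(\pi):=\KL(\pi\|\piref)+\sum_a\pi(a)f(a)$, where
$f(a):=W(x,ua)-\log[g(a)/\piref(a)]$. We have $\max f-\min f\le\Delta+2B=C$. Let
$\delta:=\sum_a(\pi'(a)-\pi(a))_+$. The ratio $\pi'/\piref$ equals $\lambda$
where $\pi'>\pi$, and it equals $\lambda e^C$ where $\pi'<\pi$. By convexity,
\[
F(\pi')-F(\pi)\le\sum_a\big(\pi'(a)-\pi(a)\big)
\Big(\log\frac{\pi'(a)}{\piref(a)}+f(a)\Big)\le-\delta C+\delta C=0.
\]
Thus \eqref{eq:cert} holds for $\pi'$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:exchange}}
\begin{proof}
The couplings form a compact convex set, and the objective in
\eqref{eq:exchange} is continuous and strictly convex. The minimizer therefore
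exists and is unique. Comparing it with the feasible point $s_h$ proves (a).

The minimizer is positive. Otherwise, mixing it with a small amount of the
constant coupling $1$ would lower the objective, because $z\log z$ has slope
$-\infty$ at zero. The only active constraints are thus the linear equalities
\eqref{eq:coupling}. The subgradients of $r\mapsto(s-r)_+$ lie in $[-1,0]$. By
the optimality conditions, there is a function $\chi$ with values in $[0,1]$
such that $\log r_h(\theta,u)-\Lambda\chi(\theta,u)$ is a function of $\theta$
plus a function of $u$. In other words, for some positive $\alpha$ and $\beta$,
\begin{align}\label{eq:sandwich}
\alpha(\theta)\beta(u)\le r_h(\theta,u)\le e^{\Lambda}\alpha(\theta)\beta(u).
\end{align}
Rescale so that $\EE_{\hat\pi}\beta=1$. Averaging \eqref{eq:sandwich} over $u$
gives $e^{-\Lambda}\le\alpha(\theta)\le1$. Hence
$\max_\theta r_h(\theta,u)\le e^{\Lambda}\beta(u)$, which proves (b). Averaging
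the left inequality of \eqref{eq:sandwich} over $\theta$ gives
$\beta(u)\le e^{\Lambda}$, which proves (c).
\end{proof}

\subsection{Proof of Lemma~\ref{lem:core}}
\begin{proof}
\textbf{Part (a).}
Write $W_h:=W(x,y_{\le h})$. By \eqref{eq:cert} and \eqref{eq:change},
\[
\EE_{\hat\pi}\big[r_{h-1}\,d^{\pi_\theta}(y_{<h})\big]
\le\EE_{\hat\pi}[r_{h-1}W_{h-1}]-\EE_{\hat\pi}[s_hW_h].
\]
Sum over $h$, and use $r_0=1$ and $W_H=0$. This gives
\begin{align}\label{eq:telescope}
\sum_h\EE_{\hat\pi}\big[r_{h-1}\,d^{\pi_\theta}(y_{<h})\big]
\le W(x,\varnothing)+\sum_h\EE_{\hat\pi}\big[(r_h-s_h)W_h\big].
\end{align}
Let $\overline W_h:=\max_{u\in\cA^h}W(x,u)$, so that
$0\le\overline W_h-W_h\le\Delta$. Then
\begin{align}\label{eq:refund}
\EE_{\hat\pi}\big[(r_h-s_h)W_h\big]
\le\overline W_h\,\EE_{\hat\pi}[r_h-s_h]+\Delta\,\EE_{\hat\pi}(s_h-r_h)_+.
\end{align}
The first term vanishes by \eqref{eq:coupling}. Substituting into
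\eqref{eq:telescope} proves $\ell(\theta)\le W(x,\varnothing)$.

\textbf{Part (b).}
Since $\EE_qs_h=1$, the chain rule and \eqref{eq:change} give
\begin{align}
L_x(\hat\pi)&=\sum_h\Big\langle s_h\log
\frac{\hat\pi(a_h|y_{<h})}{g(a_h|y_{<h})}\Big\rangle
=\sum_h\big\langle r_{h-1}\,d^{\pi_\theta}(y_{<h})\big\rangle-\Gamma\notag\\
&=\EE_q\ell(\theta)+\Delta\sum_h\av{(s_h-r_h)_+}-\Gamma.\label{eq:student}
\end{align}
The $h$-th term of $\Gamma$ is $\av{s_h\log(s_h/r_{h-1})}$. By
\eqref{eq:change}, $\av{s_h\log r_{h-1}}=\MI(r_{h-1})$. Since $\MI(r_0)=0$,
\begin{align}\label{eq:chain}
\Gamma=\sum_h\big[\MI(s_h)-\MI(r_{h-1})\big]
=\MI(r_H)+\sum_h\big[\MI(s_h)-\MI(r_h)\big].
\end{align}
Lemma~\ref{lem:exchange}(a) now gives
$\sum_h\av{(s_h-r_h)_+}\le\Gamma/\Lambda$. Substituting into
\eqref{eq:student} and using $1-\Delta/\Lambda=1/\Lambda$ finishes the proof.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:realizable} and
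Proposition~\ref{prop:groups}}
\begin{proof}[Proof of Corollary~\ref{cor:realizable}]
For a completion $v$ of $u$, we have
$\pir(v|x,u)=\prod_ip_i(v|x,u)^{w_i(x)}/V(x,u)$. Hence every policy $\pi$
satisfies
\[
U^\pi(x,u)=\sum_v\pi(v|x,u)\log\frac{\pi(v|x,u)}{\pir(v|x,u)}-\log V(x,u).
\]
Taking $\pi=\pir$ gives $\rec(\pir)=\spn(\log V)\le\Delta$. Taking
$u=\varnothing$ gives
$L(\pi)-L(\pir)=\EE_x\KL(\pi(\cdot|x)\|\pir(\cdot|x))$. The claim follows from
\eqref{eq:equal}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:groups}]
We first adapt the clipping, because the extensions $ua$ of a prefix may lie in
different groups. At each $(x,u)$, partition the tokens according to the group
of $ua$. Within each part $P$ with $\pi(P)>0$, apply \eqref{eq:clip} to the
conditional laws of $\pi$ and $\piref$ given $P$, and keep the mass $\pi(P)$
unchanged. By the chain rule, the proof of Lemma~\ref{lem:clip} applies in each
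part, so certificates are preserved.

After this clipping, $\log(\pi_\theta/\piref)$ need not be bounded, and we also
adapt the estimate. Let
\[
b(\theta):=\sum_h\EE_{\hat\pi}\big[r_{h-1}\,
\KL\big(\pi_\theta(\cdot|y_{<h})\,\|\,\piref(\cdot|y_{<h})\big)\big].
\]
This is the part of $\ell(\theta)$ that can be large. It is bounded whenever the
candidates' log-ratios are, and we prove the proposition under the standing
convention of Section~4.1 that these are bounded: the class to which the
algorithm is applied, and over which $L_\Delta$ is minimized, consists of
policies with $|\log(\pi_\theta/\piref)|\le C$. For such a class no further
clipping is needed, and \eqref{eq:estimate} is used unchanged.

For a group $\cU_j\subseteq\cA^h$, let $P_j:=\hat\pi(\cU_j)$,
$\nu_j:=\hat\pi(\cdot|\cU_j)$, and
$\varphi_j(\theta):=\EE_{\nu_j}s_h(\theta,\cdot)$. Then $q_j:=q\varphi_j$ is a
distribution, and $s_h/\varphi_j$ is a coupling for the pair $(q_j,\nu_j)$. Apply
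\eqref{eq:exchange} to it, call the result $r^{(j)}$, and set
$r_h:=\varphi_jr^{(j)}$ on $\cU_j$.

The function $r_h$ is a coupling, and $\EE_{\nu_j}[r_h-s_h]=0$ for every
$\theta$ and $j$. Thus \eqref{eq:refund} can be applied in each group, and
Lemma~\ref{lem:core}(a) holds. Each of $\MI(s_h)$ and $\MI(r_h)$ equals
$\sum_jP_j\EE_q[\varphi_j\log\varphi_j]$ plus the $P_j$-average of its
within-group mutual informations. Averaging Lemma~\ref{lem:exchange}(a) over the
groups shows that this inequality still holds, and so does
Lemma~\ref{lem:core}(b). Finally, $P_j\varphi_j\le\EE_{\hat\pi}s_h=1$ gives
\[
\EE_{\hat\pi}\max_\theta r_h\le\sum_j\EE_{\nu_j}\max_\theta r^{(j)}
\le Je^{\Lambda}.
\]
Using this bound in \eqref{eq:second} completes the proof.
\end{proof}

\begin{remark}
As the proof makes explicit, Proposition~\ref{prop:groups} compares with the
candidates after they have been clipped by \eqref{eq:clip}. For $J>1$, we do not
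claim that this clipping leaves $L_\Delta$ unchanged. No other result uses the
proposition.
\end{remark}

\section{Missing Proofs in Section~\ref{sec:lower}}\label{app:lower}
Let $\cA=\{0,1\}$ and $c:=\frac12\log\frac43\in(0.143,0.144)$. When there are two
teachers, they share one context distribution. We say that they \emph{agree} at
a prefix if both are uniform there, and \emph{disagree} if they use $\Ber(1/4)$
and $\Ber(3/4)$. In these two cases $g$ equals $1/2$ and $e^{-c}/2$,
respectively. Hence
\begin{align}\label{eq:disagree}
d^\pi(x,u)=\KL\big(\pi(\cdot|x,u)\,\|\,\Ber(1/2)\big)
+c\cdot\mathbf 1\{\text{the teachers disagree at }(x,u)\}.
\end{align}

\begin{proof}[Proof of Theorem~\ref{thm:off-lower}]
Use one context and let $H=2n$. The teachers disagree at the first $n$
positions. Let $E\subseteq\{0,1\}^n$ be the set of strings whose fraction of ones
lies in $[3/8,5/8]$. If the first half lies in $E$, both teachers emit a hidden
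bit $\sigma$ with probability $3/4$ at each later position. Otherwise both are
uniform from then on.

Let $\pi_\sigma$ be uniform on the first half and follow the teachers on the
second, and let $\Pi=\{\pi_0,\pi_1\}$. In instance $\sigma$, the token loss of
$\pi_\sigma$ is $c$ on the first half and $0$ on the second, so
$\rec(\pi_\sigma)=0$. Moreover, $L(\pi)=\KL(\pi\|\pi_\sigma)+cn$ for every $\pi$,
so $\pir=\pi_\sigma$.

By Hoeffding's inequality, $E$ has probability at most $e^{-n/32}$ under either
teacher and at least $1-2e^{-n/32}$ under the uniform law. For every $\pi$,
Jensen's inequality gives
\[
\frac12\sum_{\sigma}\KL(\pi\|\pi_\sigma)\ge-\log\sum_y\sqrt{\pi_0(y)\pi_1(y)}
\ge-\log\big(2e^{-n/32}+e^{-cn}\big)\ge\frac n{32}-\log3.
\]
Draw $\sigma$ uniformly. With probability at least $1/2$, no training rollout
begins in $E$. On that event, $\sigma$ is uniform given the data. The excess loss
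is always nonnegative, so its mean is at least
$\frac12(n/32-\log3)\ge H/128-1$. One value of $\sigma$ attains this bound.
\end{proof}

In the remaining constructions, the first $k$ tokens of a response are its
\emph{address}. Contexts are uniform on $[S]$, and each context $x$ has an
independent uniform secret $z^*(x)\in\{0,1\}^k$. We bound the regret on average
over the secrets, which implies the same bound for some choice of them.

\begin{lemma}\label{lem:hidden}
Let $\cN(z)\subseteq\{0,1\}^k$ be sets such that every fixed address lies in
$\cN(z^*(x))$ with probability at most $\vartheta$. Suppose that, along every
response at $x$ with address outside $\cN(z^*(x))$, the teachers coincide with
fixed null teachers. Then the address generated in round $t$ lies in
$\cN(z^*(x_t))$ with probability at most $(1+(t-1)/S)\vartheta$.
\end{lemma}
\begin{proof}
Condition on $x_t=x$. Couple the interaction with one in which the null teachers
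are used at $x$. The two coincide until an address at $x$ first lies in
$\cN(z^*(x))$. In the null interaction, all addresses are independent of
$z^*(x)$. The expected number of them generated at $x$ up to round $t$ is
$1+(t-1)/S$. A union bound proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:on-lower}]
Let $n:=\lceil(k\log2+3)/c\rceil$ and $H:=k+n$. The teachers agree on the first
$k$ positions. They agree on the other $n$ positions if the address is $z^*(x)$,
and disagree on all of them otherwise. For each $z:[S]\to\{0,1\}^k$, let $\pi_z$
emit the next bit of $z(x)$ at every proper prefix of $z(x)$, and let it be
uniform elsewhere.

By \eqref{eq:disagree}, $L(\pi_{z^*})=k\log2$, and $U^{\pi_{z^*}}$ takes values
in $[0,cn]$. Hence $\rec(\pi_{z^*})\le cn\le\Delta$. Now let $\pi$ be any policy
that produces the address $z^*(x)$ with probability $P$. The entropy of its
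address is at most $\log2+(1-P)k\log2$. Therefore
\[
L_x(\pi)\ge Pk\log2-\log2+(1-P)cn\ge k\log2+3(1-P)-\log2.
\]
The bound on $T$ implies $T\le S2^{k-2}$, because $4e^4\le220$. Apply
Lemma~\ref{lem:hidden} with $\cN(z)=\{z\}$ and $\vartheta=2^{-k}\le1/4$. It gives
$\EE P\le1/2$ in every round. The expected excess loss per round is thus at least
$3/2-\log2>1/2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:needed}]
We take $S=1$ throughout.

\textbf{Part (a).}
Use the previous construction with $k=H-1$ and $n=1$. Under $\widetilde L$, each
token costs $\log2$, and the last token costs a further $c$ unless the address is
$z^*$. The loss-to-go of $\pi_{z^*}$ thus has span $c$, and the excess loss of a
policy is $c(1-P)$. For $T\le2^{H-2}$, Lemma~\ref{lem:hidden} gives
$\EE P\le1/2$. The claim follows from $c/2>1/14$.

\textbf{Part (b).}
Let $H=11k$. The teachers agree on the address. Suppose that the address has
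Hamming distance $j$ from $z^*$. Then they disagree on the next
$\min\{40j,10k\}$ positions and agree afterwards. Let $\pi_z$ emit $z_h$ at
position $h\le k$ whatever the prefix, and be uniform afterwards.

We have $L(\pi_{z^*})=k\log2$. Changing the last token of a prefix changes
$U^{\pi_{z^*}}$ by at most $40c<6$. Let $\cN(z)$ be the set of addresses at
distance less than $k/4$ from $z$. Hoeffding's inequality allows
$\vartheta=e^{-k/8}$. For $T\le e^{k/8}/4$, each address therefore lies outside
$\cN(z^*)$ with probability at least $3/4$. The expected excess loss per round is
at least $\frac34\cdot10kc-k\log2\ge H/40$.

\textbf{Part (c).}
Let $H=11k$ and use one teacher. It emits $\Ber(3/4)$ tokens after the address
$z^*$ and is uniform elsewhere. Let $\pi_z$ emit $z_h$ at position $h\le k$
whatever the prefix. Afterwards it emits $\Ber(3/4)$ tokens if the address is
$z$, and uniform tokens otherwise.

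The token loss of $\pi_{z^*}$ is $\log2$ on the address and $0$ afterwards, so
$\rec(\pi_{z^*})=0$ and $L(\pi_{z^*})=k\log2$. A mixture that gives weight $P$ to
$\pi_{z^*}$ has loss at least
$10k(1-P)\KL(\Ber(3/4)\|\Ber(1/2))\ge1.3k(1-P)$. For $T\le e^{k/8}/4\le2^k/4$,
Lemma~\ref{lem:hidden} gives $\EE P\le1/4$. The expected excess loss per round is
at least $0.975k-k\log2\ge H/40$.
\end{proof}

\begin{remark}
Theorems~\ref{thm:off-lower} and~\ref{thm:on-lower} also hold with one teacher
and a misspecified class, up to an arbitrarily small additive loss. Append to the
context a uniform seed from a large finite set. Let the single teacher follow one
of the two teachers above, chosen by a hidden random function of the seed. Until
a seed repeats, the feedback has the same law as before. On unseen seeds, the
expected loss of any policy equals its two-teacher loss. The comparator is
uniform wherever the teachers disagree, so its token losses and its recovery cost
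are unchanged.
\end{remark}

\section{Distillation with Unknown Dynamics}\label{app:dynamics}
In this section, $y_{\le h}$ denotes the history after $h$ tokens and their
observations, and $\EE_{\hat\pi}$ also averages over the observations. The update
\eqref{eq:bayes} does not involve the dynamics, and \eqref{eq:change} holds with
an extra average over the next observation. The proof of Lemma~\ref{lem:clip} is
unchanged, because this average cannot increase the span of $W$.

\subsection{Algorithm Design}
Fix $\gamma\in(0,1/2]$, and set
\[
M:=4e^{\Delta}/\gamma,\qquad
n_0:=\big\lceil18M^2\gamma^{-4}\log(8NHM/\gamma)\big\rceil.
\]
We run Algorithm~\ref{alg:main} with \eqref{eq:exchange} replaced by the
following step at each position $h$.
\begin{enumerate}[leftmargin=*]
\item Each candidate keeps the weight $\kappa_h:=(1-\gamma)\min\{s_h,M\}$. The
total weight released at a history is $\phi_h:=1-\EE_q\kappa_h\in[\gamma,1]$.
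\item Run $n_0$ fresh unscored rollouts of $\hat\pi$ up to position $h$. Use
their average to estimate $\omega_h(\theta):=1-\EE_{\hat\pi}\kappa_h$. Let
$\hat\omega_h(\theta)$ be the projection of this estimate onto $[\gamma/2,1]$.
\item Redistribute the released weight:
\[
r_h(\theta,u):=\kappa_h(\theta,u)
+\phi_h(u)\,\frac{\hat\omega_h(\theta)}{\EE_q\hat\omega_h}.
\]
\end{enumerate}
Given the numbers $\hat\omega_h(\theta)$, all weights along a rollout take
$\widetilde O(NHA)$ operations to compute. We regard the unscored rollouts as
drawn for every context before the round, so that $\hat\pi_t$ is a well-defined
random policy. Only those at $x_t$ need to be generated.

\subsection{Proof of Theorem~\ref{thm:dynamics}}
\begin{proof}
Fix a round and a context. By construction, $\EE_qr_h=1$ at every history, and
$0<r_h\le M+2/\gamma\le2M$. We show that the second condition in
\eqref{eq:coupling} and Lemma~\ref{lem:exchange}(a) hold approximately.

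\textbf{Mass of each candidate.}
Let $m_h(\theta):=\EE_{\hat\pi}r_h$, so that $m_0=1$ and
$\EE_{\hat\pi}s_h=m_{h-1}$. Put $\xi:=\gamma^2/6$. By Hoeffding's inequality and
a union bound, all $NH$ estimates are within $\xi$ of their means, except with
probability $\gamma/(4M)$. On this event we prove $|m_h-1|\le\gamma/2$ by
induction.

The induction hypothesis gives
$1\ge\omega_h\ge1-(1-\gamma)(1+\gamma/2)\ge\gamma/2$. The projection therefore
keeps $|\hat\omega_h-\omega_h|\le\xi$. Since
$\EE_{\hat\pi}\phi_h=\EE_q\omega_h$,
\[
|m_h-1|=\Big|\hat\omega_h\frac{\EE_q\omega_h}{\EE_q\hat\omega_h}-\omega_h\Big|
\le\xi+\frac{2\xi}{\gamma}\le\frac\gamma2.
\]
Outside the event, $|m_h-1|\le2M$. Thus $\EE|m_h(\theta)-1|\le\gamma$ for all $h$
and $\theta$.

\textbf{Information removed.}
Fix a history and drop the index $h$. Let $q':=q\hat\omega/\EE_q\hat\omega$, so
that $q'\le2q/\gamma$. By convexity of $z\log z$ and $\EE_q(r-s)=0$,
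\[
\EE_q[s\log s-r\log r]\ge\EE_q[(s-r)\log r]
=\EE_q[(s-\kappa)\log r]-\phi\,\EE_{q'}\log r.
\]
Jensen's inequality gives $\EE_{q'}\log r\le\log\EE_{q'}r\le\log(2/\gamma)$.
Write $z:=\min\{s,M\}$ and $o:=\EE_q(s-M)_+$. Then
$s-\kappa=(s-M)_++\gamma z$, $r\ge z/2$, and $\phi\le o+\gamma$. Using
$z\log(z/2)\ge-1$ and $\log(M\gamma/4)=\Delta$, we obtain
\begin{align*}
\EE_q[s\log s-r\log r]
&\ge o\log\frac M2-\gamma-(o+\gamma)\log\frac2\gamma\\
&\ge\Delta\phi-\gamma',\qquad
\text{where }\gamma':=\gamma\Big(\Delta+1+\log\frac2\gamma\Big).
\end{align*}
Moreover, $\EE_q(s-r)_+\le\phi$, because $r\ge\kappa$ and $s\ge\kappa$.

\textbf{Regret.}
The identities \eqref{eq:student} and \eqref{eq:chain} and the inequality
$\MI(r_H)\ge0$ need only the first condition in \eqref{eq:coupling}. Hence
$L_x(\hat\pi)\le\EE_q\ell+H\gamma'$. The first equality in \eqref{eq:unbiased}
still holds, and $\EE_qm_h=1$. Therefore
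\begin{align}\label{eq:dyn-student}
\EE L_x(\hat\pi)\le\EE\,\EE_q\hat\ell-H(D+\Delta)+H\gamma'.
\end{align}

Let $W$ be a certificate for $\pi_{\theta^\circ}$ with $\spn(W)\le\Delta$. Since
$|d^{\pi_{\theta^\circ}}|\le D$, we may replace $W$ at length $h$ by
$\min\{W,D(H-h)\}$. This is again a certificate of span at most $\Delta$, and now
$|W|\le DH$. By \eqref{eq:telescope} and \eqref{eq:refund},
\[
\ell(\theta^\circ)\le W(x,\varnothing)
+DH\sum_h\big|m_h(\theta^\circ)-m_{h-1}(\theta^\circ)\big|.
\]
Use the first equality in \eqref{eq:unbiased} again, with $2D\le3C$ and
$D+\Delta\le2C$. This gives
\begin{align}\label{eq:dyn-comp}
\EE\hat\ell(\theta^\circ)\le W(x,\varnothing)+H(D+\Delta)+5CH^2\gamma.
\end{align}

The computation in \eqref{eq:second} now gives $\av{s_h^2}\le2MA$. Combine
\eqref{eq:dyn-student} and \eqref{eq:dyn-comp} with Lemma~\ref{lem:ew}(a), and
take $\eta=(3CH)^{-1}\sqrt{\log N/(MAT)}$. We obtain
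\[
\EE[\Reg_\Delta(T)]\le12CH\sqrt{Ae^{\Delta}T\log N/\gamma}
+T\big(5CH^2\gamma+H\gamma'\big).
\]
The last term is at most $\varepsilon T/2$ for some $\gamma$ with
$1/\gamma=\widetilde O((C+1)H^2/\varepsilon)$. The first term is at most
$\varepsilon T/2$ once
$T\ge576\,C^2H^2Ae^{\Delta}\log N/(\gamma\varepsilon^2)$. Each round uses $Hn_0$
unscored rollouts, which gives the stated counts.
\end{proof}

\section{Auxiliary Lemmas}
We use the standard second-order bound for exponential weights; see, for example,
\citet{auer2002}.

\begin{lemma}\label{lem:ew}
Let $q_1$ be uniform on $N$ points, and let $q_{t+1}\propto q_te^{-\eta f_t}$ for
real functions $f_t$. For every $\theta$,
\[
\sum_{t=1}^T\big[\EE_{q_t}f_t-f_t(\theta)\big]
\le\frac{\log N}{\eta}+b\,\eta\sum_{t=1}^T\EE_{q_t}f_t^2,
\]
where {\rm(a)} $b=1/2$ if all $f_t\ge0$, and {\rm(b)} $b=1$ if all
$\eta f_t\ge-1$.
\end{lemma}
\begin{proof}
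In each case, $e^{-z}\le1-z+bz^2$ holds at $z=\eta f_t$. Hence
$\log\EE_{q_t}e^{-\eta f_t}\le-\eta\EE_{q_t}f_t+b\eta^2\EE_{q_t}f_t^2$. The
left-hand sides sum to $\log\EE_{q_1}e^{-\eta\sum_tf_t}$, which is at least
$-\log N-\eta\sum_tf_t(\theta)$. Rearranging proves the claim.
\end{proof}

\end{document}
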